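# Time as Memory: Protocol Design with an Impatient Sender

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver with $m$ memory states commits to a protocol for learning from an informed sender who always wants approval and can stop the flow of evidence. Liu and Miao (2026) show that, without discounting, incentives cost the receiver exactly one memory state. They leave the discounted game open. We identify a class of protocols sufficient for optimal design at all discount factors, and we obtain the value in closed form as the players become patient at any relative rate. Incentives cost a full state only if the sender is sufficiently more patient than the receiver. They cost a fraction of a state at equal patience. If the sender is sufficiently impatient the cost is negative, and the receiver exceeds the Hellman–Cover bound for learning from a passive source. With many states of nature the saving can be exponential: an impatient sender's stopping problem can evaluate any Boolean circuit, at a price of two memory states per gate.

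## 1 Introduction

An agency that reviews applications often has less capacity to process evidence than the applicants do. It also has an instrument that requires almost no capacity: it can make them wait. A drug sponsor or a defendant knows the merits of the case and can work out what a long review would yield. Can an official with little memory put this sophistication to use? How much memory is time worth? Can a self-interested source of evidence be better than a passive one?

Hellman and Cover (1970) determine what an $m$-state automaton can learn from a passive source. It can separate two hypotheses by an odds ratio of $\gamma^{m-1}$, where $\gamma=\bar\ell/\underline\ell$ compares the largest and smallest likelihood ratios of a signal. Wilson (2014) develops the behavioral implications. Liu and Miao (2026) replace the source with a biased sender who may stop at any time. They prove that the attainable ratio falls to $\gamma^{m-2}$ and is approached by *parsimonious* protocols, which have one absorbing state for each decision. Their players do not discount, and they leave discounting for future work.

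We show that the answer with discounting depends on the ratio $\rho$ of the receiver's discount rate to the sender's, however small both rates are. At all discount factors it is enough to use a *settlement protocol*, which offers the sender a choice between an immediate lottery and a review (Theorem 1). Our main result (Theorem 2) bounds the receiver's payoff in closed form and shows that the bound is approached as the players become patient. There are three regimes.

- If $\rho\ge\bar\ell$, the attainable ratio is $\gamma^{m-2}$, as in Liu and Miao.
- If $\underline\ell\le\rho<\bar\ell$, it is $\gamma^{m-2}\bar\ell/\rho$. This range always contains equal patience, where, with symmetric signals, incentives cost half a state.
- If $\rho<\underline\ell$, the receiver exceeds the Hellman–Cover bound. He may now spend memory on a series of waiting stages in which adverse evidence is ignored.

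The predicted behavior changes as well. Outside the first regime, near-optimal protocols have no absorbing rejection state. Good cases are approved slowly, with probability tending to one, and bad cases settle quickly (Theorem 3).

With many states of nature, the receiver can also use the sender's ability to optimize. We show that her Bellman equation can be made to evaluate an arbitrary Boolean circuit (Theorem 4). For $K$ equally spaced signal distributions, a patient receiver can guarantee nearly perfect decisions with $O(K^{1/3})$ memory states, and this order is tight. For simple decision rules, $O(\log K)$ states suffice. With a passive source, the requirement is of order $K$.

Screening through settlement offers and through delay are old ideas; see Grossman and Katz (1983) and Nichols and Zeckhauser (1982). Henry and Ottaviani (2019) and McClellan (2022) study approval without memory constraints, and Lehrer and Pauzner (1999) show that relative patience matters in the patient limit of repeated games. Managoli and Prabhakaran (2026) study finite-memory testing against an adversary who chooses the signal distributions. Our contribution is the exact rate at which time substitutes for memory. Our upper bound works with continuation values, in the spirit of Abreu, Pearce and Stacchetti (1990): memory states become corners of a concave polygon, and we bound how sharply it can turn at each one.

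Theorem 4 draws on several ideas from computer science. Markov decision problems can encode circuits (Papadimitriou and Tsitsiklis, 1987), and small payoff differences can elicit hard computations (Azar and Micali, 2012). We also adapt the relation between squares and sawtooth functions in Yarotsky (2017), and the bit-extraction and counting methods in Bartlett, Harvey, Liaw and Mehrabian (2019). The new difficulty is that the input is an unknown signal distribution and the sender's only move is to stop.

## 2 Model

### 2.1 Basic Setup

We use the game of Liu and Miao (2026). The sender (she) knows $\theta\in\{H,L\}$, where $\Pr(H)=p\in(0,1)$. The receiver (he) will approve or reject, and approval is correct if and only if $\theta=H$.

In each period $t=0,1,\dots$, the sender either stops or generates a public signal, drawn independently from $\pi^\theta$ on a finite set $S$. The two distributions differ and have full support. Write $\ell(s)=\pi^H(s)/\pi^L(s)$. Let signals $h$ and $l$ attain its maximum $\bar\ell>1$ and its minimum $\underline\ell<1$, and let $\gamma=\bar\ell/\underline\ell$.

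The receiver commits to a **protocol** $\Pi=(f,g,a)$ on $M=\{1,\dots,m\}$, with $m\ge2$. The initial memory state $m_0$ has law $g$. Signal $s$ moves state $i$ to $j$ with probability $f(i,s)(j)$. If the game ends in state $i$, he approves with probability $a(i)$. We write $P^\theta_{ij}=\sum_s\pi^\theta(s)f(i,s)(j)$.

The game ends in the first period $\tau$ in which the sender stops or the memory state is absorbing. The sender sees the protocol, the signals and the memory states. She may use any randomized, history-dependent stopping rule.

### 2.2 Expected Payoffs

The discount factors are $\delta_S,\delta_R\in(0,1)$. The sender gets $\delta_S^\tau$ from approval, and the receiver gets $\delta_R^\tau$ from a correct decision. All other payoffs, including those at $\tau=\infty$, are zero. Define
$$
r_S=\frac{1-\delta_S}{\delta_S},\qquad r_R=\frac{1-\delta_R}{\delta_R},\qquad \rho=\frac{r_R}{r_S}.
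$$
Let $U^R(\Pi,\sigma)$ be the receiver's expected payoff and $\operatorname{br}(\Pi)$ the set of sender best responses. We consider both
$$
\overline V_m=\sup_\Pi\sup_{\sigma\in\operatorname{br}(\Pi)}U^R(\Pi,\sigma)
\quad\text{and}\quad
\underline V_m=\sup_\Pi\inf_{\sigma\in\operatorname{br}(\Pi)}U^R(\Pi,\sigma).
$$

We use standard facts about discounted stopping. The value $v_i=\max_\tau \mathbb E_i^\theta[\delta^\tau a(m_\tau)]$ is the unique solution of
$$
v=\max\{a,\ \delta P^\theta v\}. \tag{2.1}
$$
A rule is optimal if and only if, almost surely, it stops only where $v=a$ and continues only where $v=\delta P^\theta v$. Throughout, $x$ denotes the solution for $(H,\delta_R)$, and $y$ the solution for $(L,\delta_S)$.

Let $\bar p=\max\{p,1-p\}$, $\underline p=1-\bar p$ and $\kappa=\bar p/\underline p$. For $\Gamma\ge1$, define
$$
\Phi(\Gamma)=\max\{px+(1-p)(1-y):\ x,y\in[0,1],\ x(1-y)\le\Gamma y(1-x)\}. \tag{2.2}
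$$
By Lemma C.2 of Liu and Miao, $\Phi(\Gamma)=\bar p$ if $\Gamma\le\kappa$, and otherwise
$$
\Phi(\Gamma)=\bar p+\underline p\,\frac{(\sqrt\Gamma-\sqrt\kappa)^2}{\Gamma-1}.
$$

There are two benchmarks. With a passive source, the supremum of the long-run probability of a correct decision is $\Phi(\gamma^{m-1})$ (Hellman and Cover, 1970). With a strategic sender and no discounting, the value is $\Phi(\gamma^{m-2})$ (Liu and Miao, Theorems 1 and 2). The latter is approached by parsimonious protocols: two states are absorbing, the others are transient, and $a$ is the indicator of one absorbing state.

## 3 Examples

Let $p=\frac12$, $S=\{h,l\}$ and $\pi^H(h)=\pi^L(l)=q$. Without discounting, two memory states yield only $\frac12$.

Now start in state 1, with $a(1)=\alpha$. Upon $h$, move with probability $u$ to an absorbing state that approves. The value of waiting is
$$
x=\frac{uq}{r_R+uq}\ \text{ to the receiver under }H,\qquad
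y=\frac{u(1-q)}{r_S+u(1-q)}\ \text{ to the sender under }L.
$$
Take $q=0.9$, $r_S=r_R=r\le0.3$ and $u=10r/3$, so that $x=\frac34$ and $y=\frac14$. If $\alpha$ is slightly above $\frac14$, type $L$ stops at once and type $H$ waits. The receiver gets almost $\frac34$, however small $r$ is.

We call state 1 a **waiting room**, or a ladder with one rung. A **ladder** with $n\ge2$ rungs and parameter $u$ is entered at rung 1. Signal $h$ moves it up one rung, signal $l$ moves it down one rung if possible, and other signals are ignored. Moving up from rung $n$ exits the ladder. The exit and the move from rung 1 to rung 2 are carried out only with probability $\sqrt u$. This is a Hellman–Cover counter with an exit at one end.

The next table evaluates Theorem 2 for $q=\frac23$ and $m=3$.

| $\rho$ | Limiting value | Use of the two non-approving states |
|---|---|---|
| $\ge2$ | 0.667 (Liu–Miao) | One transient state, one rejection state |
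| $1$ | 0.739 | A two-rung ladder |
| $1/2$ | 0.800 (Hellman–Cover) | A two-rung ladder |
| $1/10$ | 0.899 | A two-rung ladder |
| $1/1000$ | 0.991 | Two waiting rooms in series |

## 4 Structure of Optimal Protocols

The receiver's payoff is controlled by his own value of approval under $H$ and the sender's value of approval under $L$. All omitted proofs are in the appendix.

**Lemma 1.** *For every $\Pi$ and $\sigma\in\operatorname{br}(\Pi)$,*
$$
U^R(\Pi,\sigma)\le p\,(g\cdot x)+(1-p)(1-g\cdot y).
$$

**Definition 1.** A **test** is a protocol with a deterministic initial state $i_0$, in which $m$ is absorbing, $a(m)=1$, and $a=0$ elsewhere. Its **score** is $px_{i_0}+(1-p)(1-y_{i_0})$. A **settlement protocol** is obtained from a test with $i_0\ne m$ by changing $a(i_0)$ to some $\alpha\in[0,1]$.

In a test, $x_i=\mathbb E_i^H[\delta_R^T]$ and $y_i=\mathbb E_i^L[\delta_S^T]$, where $T$ is the hitting time of $m$. Maximizing the score involves no incentive constraints.

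**Theorem 1.** *For all $\delta_S,\delta_R\in(0,1)$, both $\overline V_m$ and $\underline V_m$ equal the largest score $V_m$ of an $m$-state test. This value is approached by settlement protocols. If $V_m>\bar p$, they can be chosen so that, in every best response, type $L$ stops in period $0$ and type $H$ continues as long as approval remains possible.*

The idea is to offer type $L$ slightly more than the test is worth to her. The difficulty is that type $H$, who need not share the receiver's patience, might take the offer too. We show that an optimal test can be adjusted so that she does not.

## 5 Payoff Characterization

Let $b=\bar\ell/\rho$. For $1\le k\le m-2$, put
$$
\mu_k=\Big(\frac p{1-p}\,b^{k+1}\gamma^{m-2-k}\Big)^{1/(k+2)}.
$$
If $1<\mu_k<b$, put
$$
w_k=(1-p)\left[1+\frac{(\mu_k-1)^{k+2}}{(b-1)^k\,(b\gamma^{m-2-k}-1)}\right],
$$
and otherwise put $w_k=\bar p$.

**Theorem 2.** *Fix $m\ge2$ and define*
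$$
W_m(\rho)=
\begin{cases}
\Phi(\gamma^{m-2}), & \rho\ge\bar\ell,\\[2pt]
\Phi(\gamma^{m-2}\bar\ell/\rho), & \underline\ell\le\rho<\bar\ell,\\[2pt]
\max\{\Phi(\gamma^{m-2}\bar\ell/\rho),\,w_1,\dots,w_{m-2}\}, & \rho<\underline\ell.
\end{cases}
$$

(i) *For all discount factors, $V_m\le W_m(\rho)$.*

(ii) *$W_m(\rho)-V_m\to0$ as $(\delta_S,\delta_R)\to(1,1)$ along any path.*

(iii) *For fixed $\rho<\bar\ell$, the bound is approached in this limit by settlement protocols that place $k$ waiting rooms and one ladder with $m-1-k$ rungs in series, for some $0\le k\le m-2$. If $\rho\ge\underline\ell$, one can take $k=0$.*

To interpret the formula, view discounting as a risk that the case expires. Expiry has rate $r_R$ in the computation of $x$ and rate $r_S$ in that of $y$. It therefore acts like a signal with likelihood ratio $\rho$ that triggers rejection and occupies no memory. Dropping the rejection state frees one state, which is worth a factor $\gamma$. Rejecting on expiry instead of on $l$ costs a factor $\rho/\underline\ell$. The net gain is $\bar\ell/\rho$. When $\rho<\underline\ell$, expiry is stronger evidence than any real signal, and it can pay to use it several times.

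**Corollary 1 (The cost of incentives).** *For $\underline\ell\le\rho\le\bar\ell$, the limiting value equals the Hellman–Cover formula evaluated at $m-c$ states, where*
$$
c=\frac{\log(\rho/\underline\ell)}{\log\gamma}\in[0,1].
$$
*With equal patience and $\bar\ell\,\underline\ell=1$, we have $c=\frac12$. If $\rho<\underline\ell$ and $W_m(\rho)>\bar p$, then $W_m(\rho)>\Phi(\gamma^{m-1})$.*

We sketch the upper bound. Given a protocol, let $\varphi$ be the least concave function on $[0,1]$ lying above $(0,0)$, $(1,1)$ and all the points $(y_i,x_i)$. A **corner** is a point of its graph, other than the endpoints, at which the slope falls.

**Lemma 2.** *The function $\varphi$ is nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. It has at most $m-1$ corners, each of the form $(y_i,x_i)$ with $x_i>y_i$. At each corner, the left slope $\lambda^-$ and the right slope $\lambda^+$ satisfy at least one of*
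$$
\text{(a)}\quad\lambda^+\ge\frac{\lambda^-}{\gamma},\qquad\qquad
\text{(b)}\quad\lambda^+\ge\frac{x_i}{b\,y_i}.
$$
*If there are exactly $m-1$ corners, the first satisfies* (b).

Each corner satisfying (b) corresponds to the start of a new ladder, and every other corner adds a rung. This reduces an arbitrary protocol to ladders in series. A convexity argument then shows that at most one ladder needs more than one rung.

## 6 Implications for Behavior

Without discounting, near-optimal parsimonious protocols make both kinds of mistakes, and they generate polarization under both states of nature (Liu and Miao, Corollary 5 and Theorem 4). When $\rho<\bar\ell$, near-optimal behavior is one-sided.

**Theorem 3.** *Let $r_S,r_R\to0$ along a sequence with $\rho\to\rho^*\in(0,\bar\ell)$, and suppose $W_m(\rho^*)>\bar p$. Take any protocols and pure stationary best responses along which the receiver's payoff tends to $W_m(\rho^*)$.*

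(i) *Eventually there is exactly one memory state in which the game can end under $H$. In particular, the protocol has at most one absorbing state and is not parsimonious.*

(ii) *Under $H$, the probability of approval tends to one, but $\limsup\mathbb E^H[\delta_R^\tau]<1$.*

(iii) *Under $L$, $r_S\tau\to0$ in probability, and the probability of approval is bounded away from zero.*

The receiver thus loses only through delay on good cases, and only through mistakes on bad ones. He never closes the record against the sender. Two receivers who follow the same protocol agree under $H$ with probability tending to one.

## 7 Many States of Nature

Now let $\theta$ be uniform on $\Theta=\{0,\dots,K-1\}$, where $K=2^k$. Signals are binary, with
$$
\pi^\theta(h)=q_\theta=\frac14+\frac{\theta}{2K}.
$$
Approval is correct when $\theta$ lies in a given set $G$. A protocol's **guarantee** is the infimum of the receiver's payoff over sender best responses. "Almost all $G$" means a fraction of the subsets of $\Theta$ that tends to one as $K\to\infty$.

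**Theorem 4.** *Fix any $\delta_S\in(0,1)$. There is an absolute constant $C$ such that the following hold.*

(i) *Let $\delta_R=1$. Suppose a circuit with $c$ two-input gates decides membership in $G$ from the binary digits of $\theta$. Then $4k+2c+6$ memory states suffice for a guarantee arbitrarily close to one.*

(ii) *Let $\delta_R=1$. For every $G$, $CK^{1/3}$ states suffice for a guarantee arbitrarily close to one. For almost all $G$, a guarantee of $7/8$ requires at least $K^{1/3}/C$ states.*

(iii) *Suppose $\delta_R\le\delta_S$, or the source is passive. For almost all $G$, and also when $G$ is the set of odd numbers, a payoff of $7/8$ requires at least $K/3$ states.*

For instance, deciding whether $\theta$ is odd when $K=2^{30}$ takes at most 126 states with an impatient sender, and more than $3\times10^8$ with a passive source. The constructions also work for $\delta_R$ sufficiently close to one, with the threshold depending on the desired accuracy.

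The construction places settlement offers in states that are rarely visited. Each offer applies a positive-part operation to the sender's continuation value, viewed as a function of $\theta$. To choose whether to wait, she must evaluate the resulting network. Because transition probabilities are nonnegative, the network cannot subtract. We recover subtraction by using the signals to manufacture the concave function $-\theta^2$.

The theorem concerns guarantees across all best responses. If ties were broken in his favor, a patient receiver could make every type indifferent to a fixed delay and rely on her goodwill. Our protocols make the choice between settling and waiting strict, although the margin can be very small.

## 8 Discussion of Assumptions

**Messages.** Suppose $g$ and $f$ may depend on messages from a finite set, sent at the start and after each signal. In the binary model, fix a pure stationary message policy that, together with optimal stopping, maximizes the receiver's payoff under $H$. Substituting it into the transitions gives an ordinary protocol. Type $L$ can copy this policy, so the bound of Lemma 1 applies with that protocol's $x$ and $y$. Messages therefore do not raise $V_m$.

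**Exogenous Termination.** Suppose there is no discounting but, in the spirit of Wilson (2014), the game ends with probability $1-\delta$ before each signal. The value then tends to $\Phi(\bar\ell\gamma^{m-2})$ as $\delta\to1$ (Appendix F). So this perturbation also fails to select the undiscounted value whenever $\bar\ell\gamma^{m-2}>\kappa$.

**Commitment and Observability.** We keep the assumptions that the receiver commits and that the sender sees his memory state. Settlement protocols rely on commitment, since a receiver whose offer has been declined would like to approve at once.

**Fixed Discount Factors.** Theorem 1 and the bound in Theorem 2(i) hold for all discount factors. We do not obtain a closed form for $V_m$ away from the patient limit.

---

# Appendix: Omitted Proofs

## A Proof of Lemma 1

Under $H$, the receiver gets $\mathbb E^H[\delta_R^\tau a(m_\tau)]\le g\cdot x$. Under $L$, the sender gets $g\cdot y$, so the receiver gets
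$$
\mathbb E^L\big[\delta_R^\tau(1-a(m_\tau))+\delta_S^\tau a(m_\tau)\big]-g\cdot y
\ \le\ \mathbb E^L\big[\max\{\delta_R,\delta_S\}^\tau\big]-g\cdot y. \tag{A.1}
$$
The last expectation is at most one. ∎

## B Proof of Theorem 1

The largest score exists by compactness and continuity. It is at least $\bar p$, since a test may start in an absorbing state that approves or in one that rejects.

### B.1 Upper Bound

Given $\Pi$, let $A=\{i:x_i=a(i)\}$. By (2.1), $A$ contains every absorbing state and every maximizer of $x$. If $T_A$ is its hitting time, then
$$
x_i=\mathbb E_i^H[\delta_R^{T_A}a(m_{T_A})],\qquad
y_i\ge y_i':=\mathbb E_i^L[\delta_S^{T_A}a(m_{T_A})].
$$
By Lemma 1, it suffices to show that $px_i+(1-p)(1-y_i')\le V_m$ for every $i$. If $i\in A$, then $x_i=y_i'$ and the expression is at most $\bar p$. Now let $i\notin A$.

If $|A|\ge2$, turn two states of $A$ into an approving and a rejecting absorbing state. Redirect each transition into $j\in A$ to them with probabilities $a(j)$ and $1-a(j)$, and set $a=0$ elsewhere. Started at $i$, this test has values $(x_i,y_i')$.

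If $A=\{j\}$, make $j$ the approving absorbing state and set $a=0$ elsewhere. The pair $(x_i,y_i')$ is $a(j)$ times the values of this test. The expression is then a convex combination of a score and $1-p$.

Hence $\overline V_m\le V_m$.

### B.2 Implementation

For a test, let $z_i=\mathbb E_i^H[\delta_S^T]$ be its value to type $H$.

**Lemma B.1.** *If $y_{i_0}<\alpha<z_{i_0}$, every best response to the settlement protocol with offer $\alpha$ is as described in Theorem 1. The receiver gets $px_{i_0}+(1-p)(1-\alpha)$.*

*Proof.* The vector $z$ still solves (2.1) for $(H,\delta_S)$. So type $H$ strictly prefers to continue at every $i\ne m$ from which $m$ is reachable.

For type $L$, continuing is weakly optimal wherever $a=0$. If it were also optimal at $i_0$, then never stopping would be optimal. But that yields $y_{i_0}<\alpha$. ∎

If $V_m=\bar p$, an absorbing initial state with $\alpha\in\{0,1\}$ attains it. Otherwise take an optimal test. Then $i_0\ne m$, and $m$ is reachable from $i_0$. It remains to obtain $z_{i_0}>y_{i_0}$ at an arbitrarily small loss of score.

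Let $\psi$ be the least concave majorant of the points $(y_j,x_j)$ on $[\min_jy_j,1]$. It is nondecreasing, because its maximum is at $(y_m,x_m)=(1,1)$. Consider each $i\ne m$ with
$$
(P^Hy)_i\le(P^Ly)_i=:u_i.
$$
Replace the transitions from $i$ by a signal-independent lottery over states under which $(y_j,x_j)$ has mean $(u_i,\psi(u_i))$.

This leaves $P^Ly$, and hence $y$, unchanged. By Jensen's inequality, the old transitions satisfy
$$
(P^Hx)_i\le\psi((P^Hy)_i)\le\psi(u_i).
$$
So the old $x$ is a subsolution of the new equations, and $x$ weakly rises. The test remains optimal.

Now each $i\ne m$ either ignores the signal or satisfies $(P^Hy)_i>(P^Ly)_i$. Outside $m$,
$$
z-y=\delta_SP^H(z-y)+\delta_S(P^H-P^L)y.
$$
Iterating shows that $z_{i_0}>y_{i_0}$ if a state of the second kind is reachable from $i_0$.

Otherwise $T\ge1$ has the same law under $H$ and $L$, and it is finite with positive probability. Modify the test so that, upon $l$, it skips its update with probability $\epsilon$. In terms of the original $T$, the new values are $z_{i_0}=\mathbb E[d_H^T]$ and $y_{i_0}=\mathbb E[d_L^T]$, where
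$$
d_\theta=\frac{\delta_S(1-\epsilon\pi^\theta(l))}{1-\delta_S\epsilon\pi^\theta(l)}.
$$
Since $\pi^H(l)<\pi^L(l)$, we have $d_H>d_L$, and so $z_{i_0}>y_{i_0}$. The score is continuous in $\epsilon$. Lemma B.1, with $\alpha\downarrow y_{i_0}$, gives $\underline V_m\ge V_m$. ∎

## C Proof of Theorem 2

### C.1 Proof of Lemma 2

By full support, $y_i=0$ if and only if $x_i=0$, since each says that no state with $a>0$ is reachable from $i$. Hence $\varphi(0)=0$. Also $\varphi\le1=\varphi(1)$, so $\varphi$ is nondecreasing.

Every corner is some $(y_i,x_i)$. It lies strictly above the diagonal, since otherwise concavity would make $\varphi$ linear. A maximizer $i^*$ of $x$ has $x_{i^*}=a(i^*)\le y_{i^*}$, so it is not a corner. This leaves at most $m-1$ corners.

At a corner, $x_i>y_i\ge a(i)$. Equation (2.1) therefore gives
$$
r_Rx_i=\sum_{s,j}\pi^L(s)f(i,s)(j)\,\ell(s)(x_j-x_i),\qquad
r_Sy_i\ge\sum_{s,j}\pi^L(s)f(i,s)(j)(y_j-y_i). \tag{C.1}
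$$
Consider the inequality
$$
\ell(s)(x_j-x_i)\le\bar\ell\lambda^+(y_j-y_i). \tag{C.2}
$$
If it holds for all $s$ and $j$, then (C.1) gives $r_Rx_i\le\bar\ell\lambda^+r_Sy_i$, which is (b).

If $y_j\ge y_i$, concavity gives $x_j-x_i\le\lambda^+(y_j-y_i)$, and (C.2) follows. If $y_j<y_i$, concavity gives $x_j-x_i\le\lambda^-(y_j-y_i)\le0$, so
$$
\ell(s)(x_j-x_i)\le\underline\ell\lambda^-(y_j-y_i).
$$
When (a) fails, $\underline\ell\lambda^->\bar\ell\lambda^+$, and (C.2) again follows. Thus (a) or (b) holds.

Finally, suppose there are $m-1$ corners, and let $i$ be the first. The only state that is not a corner is $i^*$, and $y_{i^*}\ge x_{i^*}\ge x_i>y_i$. So no state has $y_j<y_i$, and (b) holds. ∎

### C.2 Upper Bound

By Lemma 1, it suffices to bound $px+(1-p)(1-y)$ over points $(y,x)$ on the graph of $\varphi$. The endpoints give at most $\bar p$, so we may assume that the maximum is at a corner $Q$.

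**Case $\rho\ge\underline\ell$.** Here $b\le\gamma$. Concavity gives $x_i/y_i\ge\lambda^-$, so (b) implies (a). The slope therefore falls by a factor of at most $\gamma$ at every corner. If there are $m-1$ corners, it falls by at most $b$ at the first, where $\lambda^-=x_i/y_i$.

The ratio of the first slope $\lambda_0$ to the last slope $\lambda_1$ is thus at most $\Gamma=\gamma^{m-2}\max\{1,b\}$. On the graph, $x\le\lambda_0y$ and $1-x\ge\lambda_1(1-y)$. Hence $x(1-y)\le\Gamma y(1-x)$, and (2.2) gives the bound $\Phi(\Gamma)=W_m(\rho)$.

**Case $\rho<\underline\ell$.** Here $b>\gamma$. Call a corner *marked* if it satisfies (b). The first corner is marked, because there (a) implies (b).

Let $Q_0$ be the last marked corner at or before $Q$. Let $Q_1,\dots,Q_{J-1}$ be the marked corners after $Q$, and let $Q_J=(1,1)$. Write $Q_j=(Y_j,X_j)$. Let $n_j$ count the corners from $Q_{j-1}$, inclusive, to $Q_j$, exclusive, and put
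$$
R_j=b\gamma^{n_j-1}.
$$
By Lemma 2, the slope just to the left of $Q_j$ is at least $X_{j-1}/(R_jY_{j-1})$. Since $\varphi(y)/y$ is nonincreasing, this remains true when $Q_0$ is replaced by $Q$ with $n_1$ unchanged. Make this replacement. By concavity,
$$
\frac{X_j-X_{j-1}}{Y_j-Y_{j-1}}\ge\frac{X_{j-1}}{R_jY_{j-1}}.
$$
With $\xi_j=X_{j-1}/X_j$, this rearranges to
$$
\frac{Y_{j-1}}{Y_j}\ge\eta_j:=\frac{\xi_j}{\xi_j+R_j(1-\xi_j)}.
$$
The products of these ratios telescope. The payoff is therefore at most $F_{m-1}(\rho)$, where
$$
F_n(\rho)=\max\Big\{1-p+p\prod_{j=1}^J\xi_j-(1-p)\prod_{j=1}^J\eta_j\Big\}. \tag{P}
$$
The maximum is over $J\ge1$, positive integers $n_j$ with $\sum_jn_j\le n$, and $\xi_j\in[0,1]$. We define $F_n$ in this way for every $\rho\in(0,\bar\ell)$, and set $F_0=\bar p$. Each $F_n$ is continuous.

### C.3 Solving the Program

With $J=1$ and $n=m-1$, the maximum in (P) is $\Phi(b\gamma^{m-2})\ge\bar p$. Suppose $F_{m-1}$ is larger, and take a maximizer. Every $\xi_j$ is positive. Delete the stages with $\xi_j=1$; at least two remain. Raising any $n_j$ now raises the objective, so $\sum_jn_j=m-1$.

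For fixed $(\xi_j)$, the objective is increasing in
$$
\sum_j\log\big(\xi_j+b\gamma^{n_j-1}(1-\xi_j)\big).
$$
This expression is convex in the real vector $(n_j)$. It is therefore maximized at a vertex of the simplex $\{n_j\ge1,\ \sum_jn_j=m-1\}$. So we may take $k=J-1$ stages with $R_j=b$, and one with $R_j=b\gamma^{m-2-k}$.

The elasticity of $\eta_j$ with respect to $\xi_j$ is $R_j\eta_j/\xi_j$. Write $X=\prod_j\xi_j$ and $Y=\prod_j\eta_j$. The first-order conditions say that all these elasticities equal $\mu=pX/((1-p)Y)$. Hence
$$
\eta_j=\frac{\mu-1}{R_j-1},\qquad \xi_j=\frac{R_j\eta_j}{\mu},\qquad \mu^{k+2}=\frac p{1-p}\prod_jR_j.
$$
Thus $\mu=\mu_k$, and all the $\xi_j$ lie in $(0,1)$ exactly when $1<\mu_k<b$. The objective equals $(1-p)[1+(\mu-1)Y]=w_k$.

Conversely, whenever $1<\mu_k<b$, these formulas give a feasible point with value $w_k$. Therefore
$$
F_{m-1}(\rho)=\max\{\Phi(b\gamma^{m-2}),w_1,\dots,w_{m-2}\},
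$$
which completes the proof of part (i).

### C.4 Attainment

**Lemma C.1.** *Let $v$ be the expected discount factor at the exit from an $n$-rung ladder with parameter $u$, under signal law $\pi$ and discount factor $\delta=1/(1+r)$. As $u,r\to0$,*
$$
\frac v{1-v}\sim\frac ur\,\pi(h)\Big(\frac{\pi(h)}{\pi(l)}\Big)^{n-1}.
$$

*Proof.* For $n=1$, we have $rv=u\pi(h)(1-v)$ exactly. For $n\ge2$, start at rung 2 and let $D$ be the time until the process exits or returns to rung 1. Put $A=\mathbb E[\delta^D;\text{exit}]$ and $B=\mathbb E[\delta^D;\text{return}]$. Then $rv=\sqrt u\,\pi(h)(A+Bv-v)$, so
$$
\frac v{1-v}=\frac{\sqrt u\,\pi(h)A}{r+\sqrt u\,\pi(h)(1-A-B)}.
$$
A run of $n-1$ signals $l$ ends the excursion, so $D$ has a uniformly geometric tail. Thus $1-A-B=O(r)$, and the denominator is asymptotic to $r$.

Let $N_i$ be the expected number of periods that the excursion spends at rung $i$ when the exit is closed. The tail bound gives $A\sim\sqrt u\,\pi(h)N_n$. Counting crossings gives $N_2\pi(l)=1$ and $N_{i+1}\pi(l)=N_i\pi(h)$. Hence $\pi(h)N_n=(\pi(h)/\pi(l))^{n-1}$. ∎

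Let $r_S,r_R\to0$. Passing to a subsequence, assume $\rho\to\rho^*\in[0,\infty]$.

**Case $0<\rho^*<\bar\ell$.** Take any feasible point of (P) at $\rho^*$ with all $\xi_j\in(0,1)$. Build a test from ladders with $n_j$ rungs and parameters $u_j=t_jr_S$. Each ladder exits into the next, and the last exits into $m$. The values of the test are the products of the values of its ladders.

By Lemma C.1, the limiting odds of ladder $j$ under $(H,r_R)$ are $R_j$ times those under $(L,r_S)$. A suitable constant $t_j$ therefore makes the two values tend to $\xi_j$ and $\eta_j$. This gives $\liminf V_m\ge F_{m-1}(\rho^*)$.

Taking $\rho$ constant and using part (i) gives $F_{m-1}\le W_m$ on $(0,\bar\ell)$. The reverse inequality follows from Section C.3. So $W_m=F_{m-1}$ on this interval, it is continuous there, and $W_m(\rho)-V_m\to0$.

Under $(H,r_S)$, the limiting odds of ladder $j$ are $\bar\ell\gamma^{n_j-1}>1$ times those under $(L,r_S)$. Hence eventually $z_{i_0}>y_{i_0}$, and Lemma B.1 applies directly. Together with Section C.3, this proves part (iii).

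**Case $\rho^*\ge\bar\ell$.** Here $W_m(\rho)\to\Phi(\gamma^{m-2})$. A fixed parsimonious protocol, started in its best initial state, is a test whose score tends to its undiscounted payoff. The supremum of these payoffs is $\Phi(\gamma^{m-2})$, by Theorems 1 and 2 of Liu and Miao.

**Case $\rho^*=0$.** One waiting room with $u=\sqrt{r_Sr_R}$ has $x\to1$ and $y\to0$. Thus $V_m\to1$, while $V_m\le W_m\le1$. ∎

## D Proof of Theorem 3

If $\varphi$ has at most $m-2$ corners, the argument of Section C.2 gives the bound
$$
\max\{\Phi(\gamma^{m-2}),F_{m-2}(\rho)\}. \tag{D.1}
$$
This bound is continuous in $\rho$, and at $\rho^*$ it is strictly below $W_m(\rho^*)$. Indeed, the first term either equals $\bar p$ or is less than $\Phi(b\gamma^{m-2})$. The second either equals $\bar p$ or is strictly raised by adding a rung to a stage with $0<\xi_j<1$.

Let $A$ consist of the absorbing states and the states where type $H$ stops. Form an auxiliary protocol by making all of $A$ absorbing and setting $a=0$ outside $A$. Denote its values by $x',y'$, and put $X=g\cdot x'$ and $Y=g\cdot y'$.

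The receiver's actual payoff under $H$ is $X$. Type $L$ can imitate type $H$, so $Y\le g\cdot y$. By (A.1),
$$
U^R\le pX+(1-p)(1-Y). \tag{D.2}
$$

States in $A$, and states from which $A$ is unreachable, have $x_i'=y_i'$. They are not corners of the auxiliary polygon. If there were two such states, (D.1) would bound $U^R$. So eventually $A$ is a singleton $\{j\}$ that is reachable from every state. This proves (i), and shows that $j$ is reached almost surely under $H$.

The pair $(X,Y)$ is proportional to $a(j)$. Applying the bound on scores with $a(j)$ replaced by one gives
$$
U^R-(1-p)\le a(j)\big(W_m(\rho)-(1-p)\big).
$$
Therefore $a(j)\to1$, so the probability of approval under $H$ tends to one.

By Lemma 2, all slopes of the auxiliary polygon lie in $[1/\Lambda,\Lambda]$, where $\Lambda=\max\{b,\gamma\}^{m-1}$ is bounded. Since $(Y,X)$ lies under the polygon, $X\le\Lambda Y$ and $1-Y\le\Lambda(1-X)$. As $\lim U^R>\bar p$, (D.2) keeps $X$ away from one and $Y$ away from zero. The identity $X=a(j)\mathbb E^H[\delta_R^\tau]$ completes (ii).

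The probability of approval under $L$ is at least $g\cdot y\ge Y$. Finally, (A.1) and Section C.2 give
$$
U^R\le W_m(\rho)-(1-p)\,\mathbb E^L\big[1-\max\{\delta_R,\delta_S\}^\tau\big].
$$
The expectation must vanish. Since $0<\rho^*<\infty$, it follows that $r_S\tau\to0$ in probability. ∎

## E Proof of Theorem 4

### E.1 Available Functions

Begin with two absorbing states, one approving and one rejecting. Add states one at a time, each with transitions only to earlier states. Adding a state does not change the sender's value $v_i(\theta)$ at any earlier one.

Call a function on $\Theta$ **available** if it is a real constant plus a nonnegative linear combination of the current $v_i$. If $u$ is available and $\lambda>0$ is small, then $\frac12+\lambda u$ is the sender's value of some lottery over the current states. The two absorbing states supply the constant and the remaining probability.

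**Lemma E.1.** *If $u_h$ and $u_l$ are available, one new state makes $\big(q_\theta u_h+(1-q_\theta)u_l\big)^+$ available. The same holds without the positive part. In particular, if $u$ is available, one new state makes $u^+$ available.*

*Proof.* Give the new state the offer $a=\delta_S/2$. Upon signal $s$, let it move according to a lottery with value $\frac12+\lambda u_s$. By (2.1), its value is
$$
\frac{\delta_S}2+\delta_S\lambda\big(q_\theta u_h+(1-q_\theta)u_l\big)^+.
$$
Adding a large constant to both $u_h$ and $u_l$ removes the positive part. ∎

Since $\theta=\frac{3K}2q_\theta-\frac K2(1-q_\theta)$, two states make $\theta$ and $-\theta$ available. A third, with $u_h=-\frac{3K}2\theta$ and $u_l=\frac K2\theta$, makes $-\theta^2$ available.

**Lemma E.2.** *Let $w:\Theta\to\{0,\dots,2^n-1\}$, and suppose $w$, $-w$ and $-w^2$ are available. Then $4n$ new states make every binary digit of $w$, and its negative, available.*

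*Proof.* Let $u$ be either $w$ or $w+1$. Define
$$
d_t=\operatorname{dist}(u,2^t\mathbb Z),\qquad A_t=-d_t^2,\qquad B_t=-(2^{t-1}-d_t)^2.
$$
Since $d_{n+1}=u$, both $A_{n+1}$ and $B_{n+1}$ are available. With $D=2^{t-1}$, we have $d_{t-1}=\min\{d_t,D-d_t\}$. Consequently
$$
A_{t-1}=\big(A_t+\tfrac{D^2}4\big)^++\big(B_t+\tfrac{D^2}4\big)^+-\tfrac{D^2}4,\qquad
B_{t-1}=\tfrac12(A_t+B_t)+\tfrac{D^2}4.
$$
Applying these identities for $t=n+1,\dots,2$ makes $A_t$ and $B_t$ available for all $1\le t\le n$. This takes $2n$ states for each choice of $u$.

The second identity can be rewritten as
$$
-A_t=B_t-2B_{t-1}+\tfrac{D^2}2,\qquad -B_t=A_t-2B_{t-1}+\tfrac{D^2}2.
$$
Because $u$ is an integer, $B_0=-\frac14$ is constant. Induction on $t$ now shows that $-A_t$ and $-B_t$ are available with no further states. So are $\pm d_t$, since $B_t-A_t=2Dd_t-D^2$.

Finally, the digit of $w$ with weight $2^{t-1}$ equals $\frac12\big(1+d_t(w)-d_t(w+1)\big)$. ∎

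### E.2 Proof of Part (i)

Apply Lemma E.2 to $w=\theta$. Suppose $u$ and $u'$ take values in $\{0,1\}$, and $\pm u,\pm u'$ are available. The identities
$$
uu'=(u+u'-1)^+,\qquad -uu'=(u-u')^+-u
$$
make $\pm uu'$ available with two states. Every two-input gate is a linear combination of $1,u,u',uu'$. Hence $\mathbf 1_G$ is available with $2+3+4k+2c$ states. Let $\nu$ be a lottery with value $\frac12+\lambda\mathbf 1_G$, where $0<\lambda\le\frac12$.

Add an initial state that is left with probability $\epsilon$ in each period, regardless of the signal. On leaving, the protocol moves to the approving state with probability $1-\epsilon$, and according to $\nu$ otherwise. Waiting until departure is worth
$$
\beta\Big(1-\frac\epsilon2+\epsilon\lambda\mathbf 1_G(\theta)\Big)
$$
to the sender, where $\beta=\epsilon/(r_S+\epsilon)$.

Set the offer in the initial state equal to $\beta(1-\frac\epsilon2+\frac{\epsilon\lambda}2)\le\beta$. Types outside $G$ strictly prefer to stop at once. Types in $G$ strictly prefer to wait, and are approved with probability at least $1-\epsilon$. The guarantee is at least $1-\max\{\epsilon,\beta\}$, which tends to one as $\epsilon\to0$. ∎

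### E.3 Proof of Part (ii)

**Construction.** Let $n=2^{\lceil k/3\rceil}\le2K^{1/3}$. Split the digits of $\theta$ into three blocks, padding with zeros, to obtain $(\theta_1,\theta_2,\theta_3)\in\{0,\dots,n-1\}^3$. All the indicators $\mathbf 1\{\theta_i=j\}$ can be computed with $O(n)$ gates.

Any function $F(\theta_1,\theta_2)$ can then be made available with $n$ more states. After adding a constant, we may assume $0\le F\le B$, and then
$$
F=\sum_{j}\Big(\sum_iF(i,j)\mathbf 1\{\theta_1=i\}+B\,\mathbf 1\{\theta_2=j\}-B\Big)^+.
$$
Apply this to $w$, $-w$ and $-w^2$, where
$$
w=\sum_{j=0}^{n-1}2^j\,\mathbf 1_G(\theta_1,\theta_2,j)
$$
and unused triples are treated as lying outside $G$. Lemma E.2 extracts the digits $e_j$ of $w$ with $4n$ states. Finally,
$$
\mathbf 1_G=\sum_j\big(e_j+\mathbf 1\{\theta_3=j\}-1\big)^+
$$
takes $n$ more. Adding the initial state of Section E.2 completes a protocol with $O(n)$ states.

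**Lower bound.** We use a consequence of Warren's theorem (Goldberg and Jerrum, 1995): if $N\ge D$, then $N$ real polynomials of degree at most $d$ in $D$ variables realize at most $(8edN/D)^D$ sign vectors in $\{-,0,+\}^N$.

An $m$-state protocol has at most $3m^2$ real parameters. Consider the best response in which type $\theta$ stops on $T_\theta=\{i:v_i(\theta)=a(i)\}$. Let $\widehat G$ be the set of types that are then approved with probability above $\frac12$.

For $T\subseteq M$, let $v^T$ solve $v^T=a$ on $T$ and $v^T=\delta_SP^\theta v^T$ outside $T$. By (2.1), $T=T_\theta$ exactly when $v^T>a$ outside $T$ and $a\ge\delta_SP^\theta v^T$ on $T$. The set $T_\theta$ is reachable from every state, because $v>0$ outside it. So the approval probabilities also solve a nonsingular linear system.

By Cramer's rule, $\widehat G$ is determined by the signs of $K2^m(m+3)$ polynomials in the parameters, each of degree at most $m+2$. For each pair $(\theta,T)$, these are the $m$ comparisons above, the comparison with $\frac12$, and two determinants. There are therefore at most $\exp(O(m^3+m^2\log K))$ possible sets $\widehat G$.

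The receiver's payoff is at most $\frac12$ at each $\theta\in G\triangle\widehat G$. A guarantee of $7/8$ thus requires $|G\triangle\widehat G|\le K/4$. By Hoeffding's inequality, a given $\widehat G$ serves at most a fraction $e^{-K/8}$ of the sets $G$. If $m\le K^{1/3}/C$ with $C$ large, the total fraction served tends to zero. ∎

### E.4 Proof of Part (iii)

Call a pair $\{2j,2j+1\}$ *split* if exactly one of its members lies in $G$. At least a third of the pairs are split for almost all $G$, and all are split when $G$ is the set of odd numbers.

Conditional on a split pair, we are in the binary model with $p=\frac12$ and $\log\gamma\le3/K$. If $\delta_R\le\delta_S$, then $\rho\ge1>\underline\ell$, and Theorem 2(i) bounds the conditional payoff by
$$
\Phi(\gamma^{m-1})=\frac{\gamma^{(m-1)/2}}{1+\gamma^{(m-1)/2}}\le\frac12+\frac{3m}{8K}.
$$
Hellman and Cover give the same bound for a passive source. If $m<K/3$, the overall payoff is at most $\frac56+\frac m{8K}<\frac78$. ∎

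## F Exogenous Termination

The sender's values now solve $v=\max\{a,(1-\delta)a+\delta P^\theta v\}$. Call them $x$ under $H$ and $y$ under $L$. The game ends almost surely, so Lemma 1 holds with equality.

Let $r=(1-\delta)/\delta$. In the proof of Lemma 2, the left-hand sides of (C.1) become $r(x_i-a(i))$ and $r(y_i-a(i))$. Whenever (C.2) holds for all $s$ and $j$, we obtain
$$
x_i-a(i)\le\bar\ell\lambda^+\big(y_i-a(i)\big).
$$
Since $x_i>y_i\ge a(i)\ge0$, this forces $\bar\ell\lambda^+>1$, and hence $x_i\le\bar\ell\lambda^+y_i$. This is (b) with $\rho=1$. The rest of the proof is unchanged, so Section C.2 gives the bound $\Phi(\bar\ell\gamma^{m-2})$.

Conversely, a test with no settlement offer earns exactly its score for $\delta_S=\delta_R=\delta$. By Theorem 2(ii), the largest such score tends to the bound. ∎
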